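# ON THE NUMBER OF HERMITE COEFFICIENTS NEEDED TO IDENTIFY A HAMMERSTEIN SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hermite series algorithm replaces $n$ measurements of a Hammerstein system by $2(N+1)$ empirical coefficients. We find, up to constants, how many coefficients and how much precision any algorithm needs to recover the nonlinearity from them with a given accuracy. The input is i.i.d. Near the interval of interest its density is bounded above and below, and the bounded nonlinearity has $r$ bounded derivatives. The lower bounds also assume Gaussian noise, no zeros on the unit circle and regular two-sided input tails. With exact coefficients, the optimal rate requires $N$ of order $n^{1/(2r+1)}$ for bounded inputs, and up to the square of this for heavy-tailed inputs. With $N$ fixed, more measurements can increase the best possible error. With $O(\log n)$ digits per coefficient, the square is needed for all these inputs.

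**Keywords:** Hammerstein system identification, Hermite series, storage, minimax rate

## 1. INTRODUCTION

A Hammerstein system is a static nonlinearity followed by linear dynamics. Under a white input the nonlinearity is, up to two constants, the regression of the output on the input. It can therefore be recovered by kernel or orthogonal series estimates (Greblicki, 1989), (Greblicki and Pawlak, 2008).

Krzyżak, Sąsiadek and Kégl (2005) recommend the Hermite series for two reasons: it accepts inputs from the whole line, and it keeps a short list of coefficients in place of the data. Their estimate is a ratio of two truncated series. Under global smoothness conditions of order $r$, they take $N=n^{2/(2r+1)}$ terms and state the pointwise rate $n^{-(2r-1)/(4r+2)}$. This raises the question of what the stored list actually contains. Could another algorithm do as well with fewer of the same coefficients?

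Several lines of work come close.

- Zhang and Simon (2022) and Quan and Lin (2022) study the memory needed for regression when the algorithm may choose what to store.
- Comte and Genon-Catalot (2020) use least squares in the Hermite basis, which needs a Gram matrix that is not among the stored quantities.
- Solodky and Volynets (2026) recover a function optimally from inexact values of its own Hermite coefficients. No random design enters that problem.
- Platte, Trefethen and Kuijlaars (2011) and Adcock, Hansen and Shadrin (2014) prove that very fast recovery of analytic functions from equispaced or Fourier data must be ill-conditioned.

We know of no earlier determination of the best error attainable from the empirical Hermite coefficients of a regression problem.

In this paper we answer the question for i.i.d. inputs and locally smooth nonlinearities. To resolve details of width $1/D$, let $R$ be the level that about $DR$ of the inputs exceed in modulus, truncated at $D$. Up to constant factors, the mean square error $D^{-2r}$ is attainable exactly when

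$$N\gtrsim DR,\qquad q\gtrsim DR\,\log_+(D^2/N),$$

where $q$ is the number of stored digits. This holds for $\log n\le D\le n^{1/(2r+1)}$ and $q\ge 6\log n$. Sufficiency needs no smoothness of the input density and no tail condition. Necessity is proved for Gaussian noise, dynamics without zeros on the unit circle, and regular two-sided tails. Thus the accuracy at the centre of the input range is governed by rare inputs far from it.

The algorithm selects weights by minimizing a bound on the error, as in direct weight optimization (Roll, Nazin and Ljung, 2005). It resembles the empirical Christoffel function (Pauwels, Putinar and Lasserre, 2021). Our proof multiplies a Chebyshev polynomial by factors that vanish at outlying points. This device is familiar from the analysis of the Lanczos method (Kuijlaars, 2000), and Adcock et al. (2014) also use it. The lower bound combines logarithmic potentials with the van Trees inequality (Gill and Levit, 1995).

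## 2. HAMMERSTEIN SYSTEM

The system is

$$W_t=\phi(X_t)+\xi_t,\qquad Y_t=\sum_{j\ge0}k_jW_{t-j},\qquad \sum_{j\ge 0}|k_j|<\infty,\qquad t\in\mathbb Z. \tag{1}$$

The inputs $X_t$ are i.i.d. with distribution $\mu$. The noise $\xi_t$ is i.i.d., independent of the input, with zero mean and variance $\sigma^2<\infty$. Stable ARMA subsystems of any order are included. As usual, we estimate

$$m(x)=E\{Y_t\mid X_t=x\}=k_0\phi(x)+E\phi(X)\sum_{j\ge1}k_j .$$

Fix an integer $r\ge1$ and $L>0$. The class $\Phi$ consists of the Borel functions with $|\phi|\le L$ on $\mathbb R$ whose derivatives of orders $1,\dots,r$ exist on $[-2,2]$ and are bounded there by $L$. A bound $L_0\ge L\sum|k_j|$ on $|m|$ is known. Throughout we assume:

**(A1)** On $[-2,2]$, $\mu$ has a density $f$ with $0<c_0\le f\le C_0$.

The lower bounds also use:

**(A2)** The noise is Gaussian, $\sigma>0$, $k_0\ne0$, and $K(z)=\sum k_jz^j$ has no zeros on $|z|=1$.

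**(A3)** $\mu$ has a density $f$ on $\mathbb R$, and for some $c_1\in(0,1]$,
$$f(y)\ge c_1P\{|X|>\rho\}/\rho\qquad\text{whenever }\rho\ge2,\ |y|\le c_1\rho .$$

Condition (A3) holds for compactly supported densities satisfying (A1), for centred Gaussian and Laplace densities, and for $f(y)\asymp(1+|y|)^{-1-\kappa}$ with $\kappa>0$.

Let $h_l$ be the orthonormal Hermite functions. For $1\le N\le n$, the Hermite series algorithm computes

$$a_l=\sum_{i=1}^nh_l(X_i),\qquad b_l=\sum_{i=1}^nY_ih_l(X_i),\qquad l=0,\dots,N,$$

and returns $\sum b_lh_l(x)/\sum a_lh_l(x)$. The coefficients are *stored with precision* $q\in(0,\infty]$ if the available values $\tilde a_l,\tilde b_l$ differ from $a_l,b_l$ by at most $\delta=e^{-q}$. The errors are otherwise arbitrary random variables. Define

$$\mathcal E(n,N,q)=\inf_{\hat m}\ \sup\ E\int_{-1}^1(\hat m(x)-m(x))^2dx .$$

The infimum is over all estimates computed from $\tilde a,\tilde b$, even with knowledge of $\mu$, $\sigma$ and $\{k_j\}$. The supremum is over $\phi\in\Phi$ and the storage errors.

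The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n,N,q,x,\phi$ or the resolution $D$ introduced below.

## 3. IDENTIFICATION ALGORITHM AND CONVERGENCE

Put $D_n=n^{1/(2r+1)}$ and choose a resolution $D$ with

$$\log n\le D\le D_n. \tag{2}$$

The *reach* of the input at this resolution is

$$R=R(n,D)=\min\Big(D,\ \min\{\rho\ge2:\ nP\{|X|>\rho\}\le D\rho\}\Big).$$

With $\log_+=\max(\log,0)$, we say that condition $S(\gamma)$ holds if

$$N\ge\gamma DR\qquad\text{and}\qquad q\ge\gamma DR\,\log_+(\gamma D^2/N).$$

Write $w(y)=e^{-y^2/2}$, $\nu(g)=\sum_{i=1}^ng(X_i)$ and $\mu(g)=\int g\,d\mu$. Let

$$\mathcal V=\operatorname{span}(h_0,\dots,h_N)=\{pw:\ \deg p\le N\}.$$

For $v=\sum v_lh_l\in\mathcal V$ we have

$$\nu(v)=\sum_l v_la_l,\qquad \sum_iY_iv(X_i)=\sum_l v_lb_l. \tag{3}$$

Fix $x\in[-1,1]$ and set $u=u(y)=D(y-x)$ and $\Omega=1+u^{2r+2}$. For polynomials $p$ of degree at most $N/2-r-1$, define

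$$\ell_j(p)=\nu(pu^jw),\qquad Q(p)=\nu(p^2\Omega w),\qquad \|p\|^2=\int p^2\Omega w\,dy,$$

$$F(p)=\sum_{j=0}^{r-1}\big(\ell_j(p)-1_{\{j=0\}}\big)^2+\frac n{D^{2r+1}}\big(Q(p)+\lambda\|p\|^2\big),\qquad\lambda=e^{-q/2}.$$

Both $pu^jw$ and $p^2\Omega w$ lie in $\mathcal V$, so by (3) the function $F$ can be computed from $a$. Let $\tilde F$ be the same expression computed from $\tilde a$.

**Algorithm.** Find the minimizer $\tilde p$ of the quadratic function $\tilde F$. Expand $\tilde pw=\sum\tilde v_lh_l$. Return $\hat m(x)=\sum\tilde v_l\tilde b_l$, truncated to $[-L_0,L_0]$.

This takes one linear system per point $x$ and uses neither $\mu$ nor $R$. When $q=\infty$, we run it with any finite $q$ that meets the hypotheses below.

**Theorem 1.** Assume (A1). There is $\Gamma$, depending only on $r$, such that the following holds for large $n$. If (2) and $S(\Gamma)$ hold and $q\ge6\log n$, then for all $\phi\in\Phi$ and all storage errors

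$$\sup_{|x|\le1}E(\hat m(x)-m(x))^2\le CD^{-2r}.$$

**Theorem 2.** Assume (A1)–(A3). There is $\gamma>0$ such that the following holds for large $n$. If (2) holds and $S(\gamma)$ fails, then

$$\mathcal E(n,N,q)\ge cD^{-2r}.$$

Moreover, $\mathcal E(n,N,q)\ge cD_n^{-2r}$ for all $N$ and $q$.

**Remark 1.** The rate $D_n^{-2r}=n^{-2r/(2r+1)}$ is the classical optimal rate (Stone, 1982). Both lower bounds hold for each fixed linear subsystem satisfying (A2), and they remain valid if the whole input sequence is given to the estimate.

## 4. STORAGE REQUIREMENTS

In this section (A1)–(A3) are assumed.

**Corollary 1.** Let $q=\infty$ and $N_n^*=D_nR(n,D_n)$. If $N\ge\Gamma N_n^*$, then $\mathcal E\asymp D_n^{-2r}$. If $N=o(N_n^*)$, then $D_n^{2r}\mathcal E\to\infty$.

*Proof.* The first claim follows from the two theorems. For fixed $\varepsilon\in(0,1)$ we have $R(n,\varepsilon D_n)\ge\varepsilon R(n,D_n)$. So in the second case $S(\gamma)$ eventually fails at $D=\varepsilon D_n$, and $D_n^{2r}\mathcal E\ge c\varepsilon^{-2r}$. ∎

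Table 1. Number of exact coefficients needed for the optimal rate.

| Input | Order of $N_n^*$ |
|---|---|
| bounded | $n^{1/(2r+1)}$ |
| Gaussian | $n^{1/(2r+1)}\sqrt{\log n}$ |
| Laplace | $n^{1/(2r+1)}\log n$ |
| $f\asymp(1+\lvert y\rvert)^{-1-\kappa}$, $\kappa>2r-1$ | $n^{(2r+1+\kappa)/((2r+1)(1+\kappa))}$ |
| $f\asymp(1+\lvert y\rvert)^{-1-\kappa}$, $\kappa\le2r-1$ | $n^{2/(2r+1)}$ |

Among power tails, the choice $N=n^{2/(2r+1)}$ of Krzyżak et al. (2005) is therefore necessary exactly when $\kappa\le2r-1$.

**Corollary 2.** Let $f\asymp(1+|y|)^{-1-\kappa}$, $q=\infty$ and $\log^3n\le N\le n$. Then

$$\mathcal E\asymp n^{-2r/(2r+1)}+\left(\frac{\min\{\sqrt N,\ (n/N)^{1/\kappa}\}}{N}\right)^{2r}.$$

*Proof.* Here $DR\asymp\min\{D^2,n^{1/(1+\kappa)}D^{\kappa/(1+\kappa)}\}$. This is of order $N$ at $D^*=N/\min\{\sqrt N,(n/N)^{1/\kappa}\}$. Apply Theorem 1 at $\min(cD^*,D_n)$. Apply Theorem 2 at $CD^*$ if $CD^*\le D_n$, and use its last assertion otherwise. ∎

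The second term is nondecreasing in $n$. For example, take $r=1$ and a Student input with three degrees of freedom. The best error is of order $N^{-4/3}$ after $n=N^2$ measurements, but of order $N^{-1}$ after $n=N^{5/2}$. Continuing to accumulate data in the same coefficients destroys information, whatever algorithm reads them.

**Corollary 3.** Suppose that $6\log n\le q<\infty$ and $\mathcal E=O(D_n^{-2r})$. Then for large $n$:

(a) if $q=o(D_n)$, in particular if $q=O(\log n)$, then $N\ge cD_n^2$;

(b) in every case, $Nq\ge cD_n^2\log n$.

The order in (b) is attained with $N\asymp D_n^2$ and $q\asymp\log n$. For bounded inputs it is also attained with $N\asymp D_n$ and $q\asymp D_n\log n$.

*Proof.* By Theorem 2, $S(\gamma)$ holds at $D=\varepsilon D_n$ for some fixed $\varepsilon>0$. Hence $N\ge\gamma D$ and $q\ge\gamma D\log_+(\gamma D^2/N)$, which gives (a). For (b) there are three cases.

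- If $N\ge\gamma D^2/e$, use $q\ge6\log n$.
- If $D^{3/2}\le N<\gamma D^2/e$, then $Nq\ge\gamma D^{5/2}$.
- If $N<D^{3/2}$, then $Nq\ge\gamma^2D^2\log(\gamma\sqrt D)$.

Attainment follows from Theorem 1. ∎

## 5. PROOFS

Let $\mathcal G$ be the $\sigma$-field generated by the unordered sample $\{X_1,\dots,X_n\}$, and put $Z_i(g)=\sum_{j\ge1}k_jg(X_{i-j})$. Our weights depend on the whole sample. The first lemma controls the dynamics nevertheless.

**Lemma 1.** Let the functions $v,g$ be $\mathcal G$-measurable, with $g$ bounded and $\mu(g)=0$. For $n\ge4$,

$$E\Big\{\Big(\sum_{i=1}^nv(X_i)Z_i(g)\Big)^2\,\Big|\,\mathcal G\Big\}\le C\,\nu(v^2)\Big(\sup g^2+\frac{\nu(g)^2}n\Big).$$

*Proof.* By Minkowski's inequality it suffices to bound $\sum_iv(X_i)g(X_{i-j})$ uniformly in $j\ge1$. Put $V=\nu(v^2)$.

The terms with $i\le j$ involve distinct inputs that are independent of the sample. They contribute at most $V\sup g^2$. In the other terms write $g=g^\circ+\nu(g)/n$. The constant contributes at most $V\nu(g)^2/n$ by the Cauchy–Schwarz inequality.

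Let $B=\sup|g^\circ|\le2\sup|g|$. Given $\mathcal G$, the sample is in uniformly random order. Expand the square of $\sum_{i>j}v(X_i)g^\circ(X_{i-j})$. At most $3n$ pairs $(i,i')$ have $i'\in\{i,i\pm j\}$, and each contributes at most $VB^2/n$.

Every other pair involves four distinct positions. Condition also on $X_i$ and $X_{i'}$. Since $\nu(g^\circ)=0$, the mean of $g^\circ(X_{i-j})g^\circ(X_{i'-j})$ has modulus at most $(n+4)B^2/((n-2)(n-3))$. Also $E\{|v(X_i)v(X_{i'})|\mid\mathcal G\}\le V/n$. So each such pair contributes at most $CVB^2/n^2$. ∎

### 5.1 The upper bound

For odd $d$, define the polynomial $\chi_d$ of degree $d-1$ by $\chi_d(\sin\vartheta)=\sin(d\vartheta)/(d\sin\vartheta)$. It satisfies

$$1-d^2t^2/2\le\chi_d(t),\qquad|\chi_d(t)|\le\min\{1,1/(d|t|)\}\qquad(|t|\le1), \tag{4}$$

$$|\chi_d(t)|\le\max\{1,2|t|\}^d,\qquad|\chi_d(t)|\le\min\{1,1/(d|t|)\}\,e^{dt^2}\qquad(t\in\mathbb R). \tag{5}$$

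For (4), note that $\chi_d(\sin\vartheta)$ is the average of $\cos2j\vartheta$ over $|j|\le(d-1)/2$. For (5), use $|\chi_d(t)|=|T_d(t)|/(d|t|)$ and $|T_d(t)|\le(2|t|)^d\le e^{dt^2}$ for $|t|\ge1$, where $T_d$ is the Chebyshev polynomial.

Set $\Gamma=(96(3r+8))^2$.

**Lemma 2.** Assume $S(\Gamma)$. If $R<D$, assume also that at most $2DR$ of $X_1,\dots,X_n$ exceed $R$ in modulus. Then there is a $\mathcal G$-measurable polynomial $s\ge0$ of degree at most $N/4$ such that

(i) $s(y)\ge c$ when $|u(y)|\le c$;

(ii) $s^2w\le C(1+|u|)^{-4r-4}$ at each of $X_1,\dots,X_n$;

(iii) $s(y)^2w(y)\le C\lambda^{-1/2}e^{-y^2/4}$ for all $y$.

*Proof.* Put $t=y-x$, $\rho=2\sqrt N$ and $\Gamma_1=(32(r+1))^2$. Note that $e^{t^2/8}w(y)\le Ce^{-y^2/4}$.

*Case $N\ge\Gamma_1D^2$.* Let $d$ be the least odd integer with $d\ge\rho D$, and set $s=\chi_d(t/\rho)^{2r+2}$. Then $(2r+2)d\le N/4$, and (5) gives

$$s\le\min\{1,1/|u|\}^{2r+2}e^{t^2/16}. \tag{6}$$

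This proves (ii) and (iii), and (i) follows from (4).

*Case $N<\Gamma_1D^2$.* Now $S(\Gamma)$ forces $R<D$. Let $d$ be the least odd integer with $d\ge(R+1)D$, and put

$$g(t)=\chi_d\Big(\frac t{R+1}\Big)^{r+1}\prod_{i:\,|X_i-x|>R+1}\Big(1-\frac{t^2}{(X_i-x)^2}\Big).$$

The product has at most $2DR$ factors, and $d\le3DR$. Let $M=\lceil(3r+7)DR\rceil$. Then

$$\deg g\le M,\qquad |g(t)|\le\max\{1,2|t|/(R+1)\}^M.$$

Let $d'$ be the largest odd integer not exceeding $N/(8M)$. It exists by $S(\Gamma)$, and $d'\ge N/(24M)$. Define

$$s=\big(g(t)\,\chi_{d'}(t/\rho)^M\big)^2 .$$

Its degree is at most $2Md'\le N/4$.

At a sample point, either $g=0$ or $|t|\le R+1$. In the latter case $|g|\le\min\{1,1/|u|\}^{r+1}$. So (6) holds at all sample points, which gives (ii).

For all $t$,

$$\max\Big\{1,\frac{2|t|}{R+1}\Big\}\min\Big\{1,\frac{\rho}{d'|t|}\Big\}\le\max\Big\{1,\frac{2\rho}{d'(R+1)}\Big\}\le\Big(\frac{\Gamma D^2}N\Big)^{1/2}.$$

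Hence $s^2\le(\Gamma D^2/N)^{2M}e^{t^2/8}\le e^{q/4}e^{t^2/8}$ by $S(\Gamma)$, which gives (iii).

Finally, let $|u|$ be small. By (4), $\chi_d(t/(R+1))\ge1-2u^2$. The product in $g$ is at least $1-2DRt^2/(R+1)^2\ge1-u^2$. Also

$$\chi_{d'}(t/\rho)^M\ge1-Md'^2t^2/(2\rho^2)\ge1-Nt^2\ge1-\Gamma_1u^2.$$

This gives (i). ∎

*Proof of Theorem 1.*

*Step 1: the minimum of $F$.* Fix $r$ disjoint closed intervals of positive length in the range of $u$ given by Lemma 2(i). Let $A\in\mathcal G$ be the event on which:

- the hypothesis of Lemma 2 on the sample holds;
- $\nu((1+u^2)^{-1})\le Cn/D$;
- each of the $r$ intervals contains at least $cn/D$ of the values $u(X_i)$.

By (A1), the definition of $R$ and Chernoff's bounds, $P(A^c)\le Ce^{-cD}$ for suitable constants. Here we use $n/D\ge D$.

Work on $A$. Let $P$ be a polynomial of degree less than $r$, and let $|P|$ be the Euclidean norm of its coefficients. One point from each of the $r$ intervals gives a Vandermonde matrix with bounded inverse. Since $s\ge0$, it follows that

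$$\nu(swP(u)^2)\ge c(n/D)|P|^2.$$

So there is $P$ with $|P|\le CD/n$ such that $p_0=sP(u)$ satisfies $\ell_j(p_0)=1_{\{j=0\}}$ for all $j<r$. The degree of $p_0$ is admissible. By (ii) and (iii),

$$Q(p_0)\le C(D/n)^2\,\nu\big((1+|u|)^{-4}\big)\le CD/n,$$

$$\lambda\|p_0\|^2\le C\lambda^{1/2}(D/n)^2D^{4r}\le CD/n,$$

because $\lambda\le n^{-3}$. The minimizer $p^*$ of $F$ therefore satisfies, on $A$,

$$F(p^*)\le CD^{-2r},\qquad Q(p^*)\le CD/n\le CD^{-2r}. \tag{7}$$

*Step 2: exact coefficients.* The function $v=p^*w$ is $\mathcal G$-measurable, and $\nu(v^2)\le Q(p^*)$. By (1),

$$\sum_iY_iv(X_i)-m(x)=\big[\nu(vm)-m(x)\big]+\sum_iv(X_i)Z_i(\phi-\mu(\phi))+\sum_iv(X_i)\sum_{j\ge0}k_j\xi_{i-j}.$$

On $A$, the second term has mean square at most $CD/n$, by Lemma 1 and (7). The same holds for the third term, whose variance given the inputs is at most $\sigma^2(\sum|k_j|)^2\nu(v^2)$.

For every real $y$, the value $m(y)$ differs from the Taylor polynomial of degree $r-1$ at $x$ by at most $CD^{-r}|u|^r$. For $|y|>2$ this follows from boundedness of $m$. By the Cauchy–Schwarz inequality and $u^{2r}/\Omega\le2/(1+u^2)$,

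$$[\nu(vm)-m(x)]^2\le CF(p^*)+CD^{-2r}Q(p^*)\,\nu\big((1+u^2)^{-1}\big)\le CD^{-2r}\quad\text{on }A.$$

*Step 3: storage errors.* Using the stored values in (3) changes either side by at most $\delta\sqrt{N+1}\,\|v\|_2$, where $\|\cdot\|_2$ is the norm of $L_2(\mathbb R)$.

For $j<r$ we have $\|pu^jw\|_2\le\|p\|$. Each of $g=pw^{1/2}$ and $g=pu^{r+1}w^{1/2}$ is a combination of the functions $h_l(y/\sqrt2)$ with $l\le N$. Since $|h_l|\le1$, this gives $\sup|g|\le\sqrt{N+1}\|g\|_2$. Hence $\|p^2\Omega w\|_2\le\sqrt{N+1}\|p\|^2$. As $\delta=\lambda^2$ and $N\le n$,

$$|\tilde Q-Q|\le2n\lambda^2\|p\|^2,\qquad|\tilde\ell_j-\ell_j|^2\le2n\lambda^4\|p\|^2 .$$

The inequality $|(a+b)^2-a^2|\le\lambda a^2+(1+1/\lambda)b^2$ now gives

$$|\tilde F-F|\le Cn\lambda F\le Cn^{-2}F.$$

In particular $\tilde F\ge\lambda\|p\|^2/2$, so $\tilde p$ exists and is unique. Since $F(p^*)\le F(0)=1$, we get $F(\tilde p)-F(p^*)\le Cn^{-2}$. As $F$ is quadratic with minimizer $p^*$,

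$$\nu\big((\tilde pw-v)^2\big)\le Q(\tilde p-p^*)\le F(\tilde p)-F(p^*)\le Cn^{-2},\qquad\lambda\|\tilde p\|^2\le C .$$

Consequently,

$$\Big(\sum_l\tilde v_l\tilde b_l-\sum_iY_iv(X_i)\Big)^2\le Cn^{-2}\sum_iY_i^2+Cn\lambda^3 .$$

The right side has expectation at most $C/n$. Truncation does not increase the error, and $A^c$ contributes at most $4L_0^2P(A^c)\le CD^{-2r}$. ∎

### 5.2 The lower bound

For $v\in\mathcal V$ write $[v]^2=\nu(v^2)+\delta^2\|v\|_2^2$. The next lemma shows that, when $S(\gamma)$ fails, the available weight functions cannot grow fast in the complex plane.

**Lemma 3.** Assume (A1), (A3) and (2). There are $\gamma,C_1>0$ such that the following holds for large $n$. If $S(\gamma)$ fails, then on an event $A'\in\mathcal G$ of probability at least $1/2$,

$$\max_{z\in\mathbb C,\ |z|\le3}|v(z)|\le e^{C_1D}[v]\qquad\text{for all }v\in\mathcal V.$$

*Proof.*

*Step 1: parameters.* Put $c_2=\min(c_0,c_1)$ and $\rho_0=\max(2,c_1R/2)$. We claim that $nf\ge c_2D$ on $[-\rho_0,\rho_0]$. If $\rho_0=2$, this follows from (A1). Otherwise $R/2>2$, so $nP\{|X|>R/2\}>DR/2$, and the claim follows from (A3).

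Set

$$\alpha=c_2/40,\qquad\rho=\min(\rho_0,\alpha D),\qquad M=\lceil\alpha D\rho\rceil.$$

For large $n$,

$$2\le\rho\le D,\qquad M\ge\rho^2,\qquad M/\rho\le2\alpha D,\qquad M\ge c_3DR,$$

where $c_3=\alpha^2c_1/2$. Take $\gamma=\min\{c_3/2,\ (\alpha/(3e^2))^2\}$.

*Step 2: nodes.* Let $G$ be the distribution function of the semicircle law on $[-\rho,\rho]$. Its density is at most $2/(\pi\rho)$. Divide $[-\rho,\rho]$ into equal blocks of length $\Delta\in[1/\log D,2/\log D]$. To a block $[t,t']$ assign the quota $\lfloor MG(t')\rfloor-\lfloor MG(t)\rfloor$. The quotas sum to $M$, and each is at most $2\alpha D\Delta$ for large $n$.

In each block place $m_0=\lfloor c_2D\Delta/8\rfloor\ge4\alpha D\Delta$ disjoint slots of length $8/(c_2D)$. Call the middle half of a slot a cell. Every cell has $\mu$-measure at least $4/n$. So the probability that at least half of the cells of a given block contain no sample point is at most $2^{m_0}e^{-2m_0}\le e^{-m_0}$.

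There are at most $2D\log D$ blocks, and $m_0\ge cD/\log D$. Hence with probability at least $1/2$ every quota can be filled with sample points from distinct cells. On this event $A'$ we obtain sample points $y_1,\dots,y_M$, at mutual distances at least $1/D$, with

$$\sup_t\big|\#\{j:y_j\le t\}-MG(t)\big|\le CD/\log D. \tag{8}$$

*Step 3: interpolation.* Let $U(z)=\int\log|z-t|\,dG(t)$. The Cauchy transform of $G$ is $2/(z+\sqrt{z^2-\rho^2})$. Therefore $U$ is Lipschitz on $\mathbb C$ with constant $2/\rho$, and $U(y)=U(0)+y^2/\rho^2$ on $[-\rho,\rho]$; see (Saff and Totik, 1997).

For $|z|\le\rho+3$, the function $t\mapsto\log\max(|z-t|,1/D)$ has variation at most $C\log D$ on $[-\rho,\rho]$. Its integral against $M\,dG$ differs from $MU(z)$ by at most $4M/(\pi\rho D)\le C$. Integration by parts and (8) give

$$\sum_j\log\max(|z-y_j|,1/D)=MU(z)+O(D).$$

Apply this at a point with $|z|\le3$ and at $y_j$. The Lagrange polynomials $L_j(z)=\prod_{i\ne j}(z-y_i)/(y_j-y_i)$ then satisfy

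$$|L_j(z)|\le e^{CD+M(U(z)-U(y_j))}\le e^{CD}e^{-My_j^2/\rho^2}\le e^{CD}w(y_j).$$

Let $v=pw\in\mathcal V$, and let $Ip$ interpolate $p$ at the nodes. Since $M\le D^2$,

$$|Ip(z)|\le e^{CD}\sum_j|v(y_j)|\le e^{CD}\nu(v^2)^{1/2},\qquad|z|\le3. \tag{9}$$

If $N<\gamma DR$, then $N<M$ and $Ip=p$. The lemma follows in this case, because $|w(z)|\le e^{9/2}$.

*Step 4: the remainder.* Otherwise the failure of $S(\gamma)$ means that

$$N<\gamma D^2,\qquad q<\gamma DR\log(\gamma D^2/N).$$

Put $\varrho=M/\sqrt N$, so that $\varrho\ge3e^2\rho$. Mehler's formula (Szegő, 1975) states that, for $0<\tau<1$ and complex $\zeta$,

$$\sum_{l\ge0}\Big|\frac{h_l(\zeta)}{w(\zeta)}\Big|^2\tau^l=\frac1{\sqrt{\pi(1-\tau^2)}}\exp\frac{2\tau|\zeta|^2-2\tau^2\operatorname{Re}\zeta^2}{1-\tau^2}.$$

The right side is at most $(1-\tau)^{-1/2}\exp(2\tau|\zeta|^2/(1-\tau))$. Take $|\zeta|=\varrho$ and $\tau=\sqrt N/(\sqrt N+\varrho)$. Then $\sum_{l\le N}|h_l(\zeta)/w(\zeta)|^2\le e^{4\varrho\sqrt N}$, so

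$$|p(\zeta)|\le e^{2M}\|v\|_2.$$

With $\Pi(z)=\prod_j(z-y_j)$, Hermite's remainder formula reads

$$p(z)-Ip(z)=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{\Pi(z)\,p(\zeta)}{\Pi(\zeta)(\zeta-z)}\,d\zeta.$$

For $|z|\le3$ we have $|\Pi(z)/\Pi(\zeta)|\le(3\rho/\varrho)^M$. Therefore

$$|p(z)-Ip(z)|\le2\Big(\frac{3e^2\rho}{\varrho}\Big)^M\|v\|_2\le2\Big(\frac N{\gamma D^2}\Big)^{M/2}\|v\|_2\le2\delta\|v\|_2,$$

where the last step uses $M/2\ge\gamma DR$. Together with (9), this proves the lemma. ∎

*Proof of Theorem 2.* Suppose that $S(\gamma)$ fails. Then $N<\gamma D^2$.

*Step 1: a family of nonlinearities.* Let $d=\lceil(C_1+1)D\rceil$ and $J=2d+4$. By Lemma 3 and Cauchy's estimates, on $A'$ every $v\in\mathcal V$ differs on $[-1,1]$ from its Taylor polynomial of degree $d$ at $0$ by at most

$$3^{-d}e^{C_1D}[v]\le e^{-D}[v]\le[v]/n. \tag{10}$$

Fix a smooth function $\psi\not\equiv0$, supported in $(0,1)$, with $\int\psi=0$. For $\theta\in\mathbb R^J$ put

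$$\phi_\theta(y)=\varepsilon\sum_{j=1}^J\theta_j\,\psi\big(J(y+1)/2-j+1\big),\qquad\varepsilon=cJ^{-r}.$$

The constant is chosen so that $\phi_\theta\in\Phi$ for $\theta\in[-1,1]^J$.

Let the coordinates of $\theta$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Take $\tilde a=a$ and $\tilde b=b+\delta\eta$, where the coordinates of $\eta$ are independent with the same density. The vectors $\theta,\eta$ are independent of each other and of the inputs and noise.

Identify $v\in\mathcal V$ with its vector of coefficients. Given all the inputs,

$$\tilde b=B\theta+H^{1/2}\zeta+\delta\eta \tag{11}$$

in distribution. Here $\zeta$ is standard Gaussian, the matrices $B,H$ depend only on the inputs, and

$$v^TB\theta=k_0\nu(v\phi_\theta)+\sum_iv(X_i)Z_i(\phi_\theta).$$

By (A2) and Parseval's identity, $v^THv\ge\sigma^2\min_{|z|=1}|K(z)|^2\,\nu(v^2)$. Hence

$$v^T(H+\delta^2I)v\ge c[v]^2. \tag{12}$$

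*Step 2: poorly observed directions.* Consider the $d+2$ linear conditions

$$\mu(\phi_\beta)=0,\qquad\nu(y^j\phi_\beta)=0\quad(j=0,\dots,d)$$

on $\beta\in\mathbb R^J$. They are satisfied by $J/2$ orthonormal $\mathcal G$-measurable vectors. Let $\beta$ be one of these. On $A'$, (10) gives $|\nu(v\phi_\beta)|\le C[v]$.

Choose a $\mathcal G$-measurable basis $v^{(1)},v^{(2)},\dots$ of the restriction of $\mathcal V$ to the sample, orthonormal with respect to $\nu$. It has at most $N+1$ elements. Put

$$\Lambda^2=\sum_l\Big(\sum_iv^{(l)}(X_i)Z_i(\phi_\beta)\Big)^2 .$$

By the Cauchy–Schwarz inequality, on $A'$,

$$|v^TB\beta|\le C(1+\Lambda)[v]\qquad\text{for all }v\in\mathcal V. \tag{13}$$

By Lemma 1, $E\{\Lambda^2\mid\mathcal G\}\le C(N+1)\varepsilon^2\le CD^{2-2r}\le C$.

*Step 3: the van Trees argument.* By (12), (13) and the Riesz representation theorem, there are vectors $z,z'$, depending on the inputs, with

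$$B\beta=H^{1/2}z+\delta z',\qquad|z|^2+|z'|^2\le C(1+\Lambda^2).$$

Fix the inputs. By (11), $\tilde b$ does not change when $(\theta,\zeta,\eta)$ moves in the direction $(\beta,-z,-z')$, whereas $\beta^T\theta$ increases at unit rate.

Let $\Sigma$ be the derivative in this direction of the logarithm of the joint density of $(\theta,\zeta,\eta)$. Then $E\Sigma^2=\pi^2+|z|^2+\pi^2|z'|^2$. On each line in this direction the density is continuously differentiable and compactly supported. For any square integrable function $T$ of the inputs and $\tilde b$, integration by parts along these lines gives $E\{(T-\beta^T\theta)\Sigma\}=1$. So the mean square of $T-\beta^T\theta$, given the inputs, is at least $c/(1+\Lambda^2)$. By Jensen's inequality,

$$E\{(T-\beta^T\theta)^2\mid\mathcal G\}\ge c\quad\text{on }A'. \tag{14}$$

*Step 4: summation.* The regression $m_\theta$ equals $k_0\phi_\theta$ plus a constant. The $J/2$ functions $\phi_\beta$ are orthogonal in $L_2[-1,1]$ to each other and to the constants. Each has squared norm $e_0=2\varepsilon^2\|\psi\|_2^2/J$, and $\int m_\theta\phi_\beta=k_0e_0\,\beta^T\theta$.

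Apply (14) to $T=(k_0e_0)^{-1}\int\hat m\phi_\beta$. Bessel's inequality yields

$$E\int_{-1}^1(\hat m-m_\theta)^2\ge P(A')\,\frac J2\,k_0^2e_0\,c\ge cD^{-2r}.$$

The supremum over $\Phi$ is at least this average, which proves the first assertion.

For the last assertion, take $J=\lceil D_n\rceil$ and let $\beta$ run over the coordinate vectors. Then (13) holds for all inputs with

$$\Lambda^2=\sum_{i=1}^n\Big(\sum_{j\ge0}k_j\phi_\beta(X_{i-j})\Big)^2,\qquad E\Lambda^2\le Cn\varepsilon^2/J\le C.$$

Steps 3 and 4, with unconditional expectations, give $\mathcal E\ge cD_n^{-2r}$. ∎

## 6. COMMENTS AND CONCLUSIONS

Under (A1)–(A3) we have determined the number of Hermite coefficients and the precision required for each accuracy in the range (2). For bounded inputs, the square root of the customary number of coefficients already suffices for the optimal rate. Heavy tails remove this saving. In any case it is paid for in word length, and Corollary 3 shows that the customary number of short words is optimal in the order of total size.

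The lower bounds concern the coefficients $a_l,b_l$ with worst-case storage errors. They do not apply to algorithms that store other statistics, such as rescaled Hermite coefficients or the correlations used to identify the linear part. The computation of $\hat m$ from the stored values is assumed exact. Strongly one-sided tails violate (A3). Theorem 1 still applies to them, but we do not claim that it is sharp there. Their exact storage requirement, and a data-dependent choice of $D$, remain open.

## REFERENCES

Adcock, B., A. C. Hansen and A. Shadrin (2014). A stability barrier for reconstructions from Fourier samples. *SIAM J. Numer. Anal.* **52**, 125–139.

Comte, F. and V. Genon-Catalot (2020). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.* **72**, 1023–1054.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

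Greblicki, W. (1989). Non-parametric orthogonal series identification of Hammerstein systems. *Int. J. Syst. Science* **20**, 2355–2367.

Greblicki, W. and M. Pawlak (2008). *Nonparametric System Identification.* Cambridge University Press. Cambridge.

Krzyżak, A., J. Z. Sąsiadek and B. Kégl (2005). On the Hermite series approach to nonparametric identification of Hammerstein systems. *Proc. 16th IFAC World Congress.* Prague.

Kuijlaars, A. B. J. (2000). Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.* **22**, 306–321.

Pauwels, E., M. Putinar and J.-B. Lasserre (2021). Data analysis from empirical moments and the Christoffel function. *Found. Comput. Math.* **21**, 243–273.

Platte, R. B., L. N. Trefethen and A. B. J. Kuijlaars (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review* **53**, 308–318.

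Quan, M. and Z. Lin (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Roll, J., A. Nazin and L. Ljung (2005). Nonlinear system identification via direct weight optimization. *Automatica* **41**, 475–490.

Saff, E. B. and V. Totik (1997). *Logarithmic Potentials with External Fields.* Springer. Berlin.

Solodky, S. G. and Y. A. Volynets (2026). Optimal recovery from inexact Fourier–Hermite coefficients: minimax error and information complexity. arXiv:2611.39894.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society. Providence.

Zhang, T. and N. Simon (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Statist.* **50**, 2848–2871.
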